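\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sd}{sd}

\title{Exact moderate deviations and second order asymptotics\\ for hypothesis testing of correlated quantum states\\ with two-sided factorization}
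\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorization properties compare a correlated state of a quantum spin chain, up to a constant factor, with the product of its restrictions to two blocks. We show that two-sided factorization determines the Stein error in both the small and the moderate deviation regime. The null hypothesis is a translation-invariant state which factorizes from above and below across a gap of fixed length. The alternative is a sequence of faithful states which factorizes from above and below across every cut. We prove that the quantum information variance has a finite rate, and that the i.i.d.\ second order and moderate deviation expansions hold with the relative entropy rate and this variance rate. We also give finite blocklength bounds with the exact leading term. No mixing rate is assumed, and the factorization constant may be arbitrarily large. The results cover Gibbs states of translation-invariant finite-range interactions at every positive temperature and, as null hypotheses, primitive finitely correlated states. For these states they replace the estimates of Rouz\'e and Datta, which lose a term linear in the blocklength, by exact expansions. As an application we obtain achievability bounds for classical-quantum channels with a two-sided factorization property.
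\end{abstract}

\section{Introduction}

\subsection*{Quantum hypothesis testing}

Suppose that $n$ consecutive sites of a spin chain are in one of two states, the \emph{null hypothesis} $\rho_n$ or the \emph{alternative hypothesis} $\sigma_n$. A \emph{test} $0\le T\le\II$ has type I error $\alpha(T)=\tr\rho_n(\II-T)$ and type II error $\beta(T)=\tr\sigma_nT$. For $\eps\in(0,1)$, the \emph{Stein error} and the \emph{hypothesis testing relative entropy} are
\[
\beta_n(\eps):=\min\{\beta(T):\alpha(T)\le\eps\},\qquad D_H^\eps(\rho_n\|\sigma_n):=-\log\beta_n(\eps).
\]
The \emph{Hoeffding error} is $\tilde\beta_n(r):=\beta_n(\e^{-nr})$. A sequence $\{a_n\}$ of positive numbers is \emph{moderate} if $a_n\to0$ and $na_n^2\to\infty$, and we then put $\eps_n:=\e^{-na_n^2}$.

\subsection*{Refinements of quantum Stein's lemma}

For i.i.d.\ states, $\frac1nD_H^\eps$ tends to the relative entropy $D$ \cite{HP91,ON00}. The next term involves the quantum information variance $V$ and the standard normal distribution function $\Phi$:
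\begin{equation}\label{iid}
D_H^{\eps}=nD+\sqrt{nV}\,\Phi^{-1}(\eps)+O(\log n),\qquad
\tfrac1nD_H^{\eps_n}=D-\sqrt{2V}\,a_n+o(a_n).
\end{equation}
The first expansion is due to Li \cite{L14} and to Tomamichel and Hayashi \cite{TH13}. The second is due to Chubb, Tan and Tomamichel \cite{CTT17} and to Cheng and Hsieh \cite{CH18}. Bounds at fixed $n$ are given in \cite{AMV12,LVK26}.

For correlated states with factorization properties, the large deviation regime is well understood. Hiai, Mosonyi and Ogawa found the Chernoff and Hoeffding exponents \cite{HMO07,HMO08}, and Mosonyi and Ogawa found the strong converse exponent \cite{MO15}. A Sanov theorem was recently added in \cite{MWT26}.

Less is known on finer scales. Classical Markov chains are treated in \cite{WH17}. Datta, Pautrat and Rouz\'e \cite{DPR16} proved a second order expansion when the functions $z\mapsto\frac1n\log\tr\rho_n^{1-z}\sigma_n^z$ are analytic, uniformly bounded and convergent on a complex disc. They verified this for Gibbs states at high temperature and for quasi-free fermions.

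Our starting point is the work of Rouz\'e and Datta \cite{RD18}. They assume the one-step inequalities
\begin{equation}\label{onestep}
\rho_n\le R\,\rho_{n-1}\otimes\rho_1,\qquad\sigma_n\le R\,\sigma_{n-1}\otimes\sigma_1 .
\end{equation}
With a constant $c$ determined by $\rho_1$ and $\sigma_1$, they prove
\begin{align}
D_H^\eps(\rho_n\|\sigma_n)&\ge nD(\rho_1\|\sigma_1)-c\sqrt{2n\log(R^n/\eps)},\label{RD1}\\
\tfrac1nD_H^{\eps_n}(\rho_n\|\sigma_n)&\ge D(\rho_1\|\sigma_1)-\Big(\frac{6V(\rho_1\|\sigma_1)}{4-\e^c}\,(\log R+a_n^2)\Big)^{1/2}.\label{RD2}
\end{align}
Here \eqref{RD1} holds for $\eps\ge R^n\e^{-nc^2/2}$, while \eqref{RD2} needs $c<\log4$, $R$ close to $1$ and $n$ large. When $R>1$, both bounds lose a term of order $\sqrt{\log R}$ per site. This loss dominates the corrections in \eqref{iid}.

\subsection*{Our contribution}

\subsubsection*{Hypothesis testing for correlated states}

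We assume that $\rho$ is a translation-invariant state, that the $\sigma_n$ are faithful, and that for some $R\ge1$ and $g\ge0$,
\[
R^{-1}\rho_I\otimes\rho_J\le\rho_{I\cup J}\le R\,\rho_I\otimes\rho_J,\qquad
R^{-1}\sigma_m\otimes\sigma_n\le\sigma_{m+n}\le R\,\sigma_m\otimes\sigma_n
\]
for all intervals $I,J$ with $g$ sites between them and all $m,n$. We prove that
\[
d:=\lim_{n\to\infty}\tfrac1nD(\rho_n\|\sigma_n),\qquad v:=\lim_{n\to\infty}\tfrac1nV(\rho_n\|\sigma_n)
\]
exist and are finite (Theorem~\ref{rates}). Our main result, Theorem~\ref{moderate}, states that for every moderate sequence,
\begin{align*}
\tfrac1nD_H^{\eps_n}(\rho_n\|\sigma_n)&=d-\sqrt{2v}\,a_n+o(a_n),\\
\tfrac1nD_H^{1-\eps_n}(\rho_n\|\sigma_n)&=d+\sqrt{2v}\,a_n+o(a_n).
\end{align*}
Under the same assumptions, Theorems~\ref{finite} and~\ref{second} give
\begin{align*}
D_H^\eps(\rho_n\|\sigma_n)&\ge nd-C\sqrt{n\log(2/\eps)}&&\text{for all $n$ and $\eps$,}\\
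D_H^\eps(\rho_n\|\sigma_n)&=nd+\sqrt{nv}\,\Phi^{-1}(\eps)+o(\sqrt n)&&\text{for fixed $\eps$.}
\end{align*}
The constant $C$ depends only on $R$, $g$ and the least eigenvalue of $\sigma_1$.

Thus, for these states, the linear loss in \eqref{RD1} and \eqref{RD2} disappears, and so do the restrictions on $c$ and $R$. The analyticity hypothesis of \cite{DPR16} is not needed, and Gibbs states of a chain are covered at every positive temperature. To our knowledge, no exact moderate deviation expansion was known for general quantum Gibbs states or primitive finitely correlated states.

Our assumptions ask for more than \eqref{onestep}, since they concern arbitrary cuts and both directions. Some strengthening is unavoidable: by Example~\ref{mixtures}, the expansions can fail even when \eqref{onestep} and its reverse both hold.

The main difficulty is that the assumptions provide no rate of decay of correlations, so even the bound $V(\rho_n\|\sigma_n)=O(n)$ is not evident. We obtain it from a Hoeffding inequality in which $R$, rather than $R^n$, appears as the prefactor (Theorem~\ref{conc}). To prove this inequality, we turn measurement outcomes into a nearest-neighbour walk and cut the walk at its maximum.

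\subsubsection*{Application to classical-quantum channels}

We consider channels with memory whose outputs are compatible under partial traces and factorize from both sides across every cut. For these we obtain achievability bounds whose leading term is the mutual information rate of an i.i.d.\ input (Proposition~\ref{channels}).

\subsection*{Layout of the paper}

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:fact} states our assumptions and gives examples. The concentration inequality is proved in Section~\ref{sec:conc} and the existence of $v$ in Section~\ref{sec:var}. Section~\ref{sec:fin} contains the finite blocklength bounds and Section~\ref{sec:mod} the two expansions. Channels are treated in Section~\ref{sec:chan}. Two proofs are deferred to the appendices.

\section{Notations and Definitions}\label{sec:not}

\subsection*{Operators and states on a spin chain}

Each site of $\mathbb Z$ carries a Hilbert space $\cH$ of dimension $h<\infty$, and $\gamma$ is the shift by one site. An operator is \emph{local} if it acts on finitely many sites. We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the Hilbert--Schmidt norm and scalar product. Logarithms are natural.

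For a translation-invariant state $\rho$, let $\rho_I$ be its density matrix on the finite set $I$, and put $\rho_n:=\rho_{[1,n]}$. The expectation of a local operator $A$ is $\rho(A)$. We use the seminorms and sums
\[
\|A\|_\rho:=\rho(A^*A)^{1/2},\qquad\sd(A):=\|A-\rho(A)\|_\rho\le\|A\|_\rho,\qquad
\Sigma_k^p(A):=\sum_{j=0}^{k-1}\gamma^{jp}(A).
\]

Two standard facts are used repeatedly. First, averaging over the Weyl unitaries of $\cG$ shows that
\begin{equation}\label{twirl}
Y\le(\dim\cG)\,(\tr_\cG Y)\otimes\II_\cG\qquad\text{for every $Y\ge0$ on $\cK\otimes\cG$.}
\end{equation}
Second, by Fekete's lemma, if $|x_{m+n}-x_m-x_n|\le b$ for all $m,n$, then $x=\lim x_n/n$ exists and
\begin{equation}\label{fekete}
|x_n-nx|\le b\qquad\text{for all }n.
\end{equation}

\subsection*{The log-likelihood variable}

Let $\omega=\sum_i\omega_i|e_i\rangle\langle e_i|$ be a state, the sum running over its nonzero eigenvalues, and let $\tau=\sum_j\tau_j|f_j\rangle\langle f_j|$ be positive definite. Let $L=L(\omega\|\tau)$ be the random variable equal to $\log(\omega_i/\tau_j)$ with probability $\omega_i|\langle e_i|f_j\rangle|^2$. This is the variable of Nussbaum and Szko{\l}a \cite{NS09}. For faithful $\omega$, its law is the spectral measure of $-\log\Delta_{\tau|\omega}$ in the vector $\omega^{1/2}$, where $\Delta_{\tau|\omega}$ is the relative modular operator. We have
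\[
D(\omega\|\tau)=\EE L,\qquad V(\omega\|\tau)=\operatorname{Var}L,\qquad\EE\e^{zL}=\tr\omega^{1+z}\tau^{-z},
\]
where functions of $\omega$ are taken on its support.

The link with testing is the following known result. Part (i) is due to Li \cite{L14}, and part (ii) follows from the method of \cite{NS09,JOPS12}. Since we allow non-faithful $\omega$, we reproduce the arguments in Appendix~\ref{app:oneshot}.

\begin{proposition}\label{oneshot}
Let $\omega$ and $\tau>0$ be states, $x\in\RR$ and $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\PP(L\le x)\le\eps$, then $D_H^\eps(\omega\|\tau)\ge x$.
\item[(ii)] If $\PP(L\le x)\ge\eps+\delta$ with $\delta>0$, then $D_H^\eps(\omega\|\tau)\le x+2\log(2/\delta)$.
\end{enumerate}
\end{proposition}

\subsection*{R\'enyi divergences}

The Petz divergence is $D_\alpha:=\frac1{\alpha-1}\log\EE\e^{(\alpha-1)L}$. The sandwiched divergence is $D^*_\alpha:=\frac1{\alpha-1}\log Q_\alpha$, where
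\[
Q_\alpha(\omega\|\tau):=\tr\big(\tau^{\frac{1-\alpha}{2\alpha}}\omega\,\tau^{\frac{1-\alpha}{2\alpha}}\big)^\alpha=\tr\big(\omega^{1/2}\tau^{\frac{1-\alpha}\alpha}\omega^{1/2}\big)^\alpha .
\]
For $\alpha\in[\frac12,\frac32]$, $\alpha\ne1$, they satisfy
\begin{equation}\label{sandwich}
D_{2-1/\alpha}\le D^*_\alpha\le D_\alpha .
\end{equation}
The second inequality is the Araki--Lieb--Thirring inequality (see \cite{T16}). The first appears in \cite{J18,W18} and can be checked as follows. Put $y_i=\langle e_i|\tau^{(1-\alpha)/\alpha}|e_i\rangle$. For $\alpha>1$, two applications of Jensen's inequality give
\[
Q_\alpha\ge\sum_i(\omega_iy_i)^\alpha\ge\Big(\sum_i\omega_i^{2-1/\alpha}y_i\Big)^\alpha .
\]
For $\alpha<1$ both inequalities are reversed.

\section{Correlated states and two-sided factorization}\label{sec:fact}

We fix $R\ge1$ and an integer $g\ge0$. Two sets of sites are \emph{$\ell$-separated} if one lies to the left of the other, with at least $\ell$ sites in between.

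\begin{condition}\label{c1}
The null hypothesis $\rho$ is a translation-invariant state, and for all finite intervals $I,J$ with exactly $g$ sites between them,
\begin{equation}\label{fact1}
R^{-1}\rho_I\otimes\rho_J\le\rho_{I\cup J}\le R\,\rho_I\otimes\rho_J .
\end{equation}
\end{condition}

\begin{condition}\label{c2}
The alternative hypothesis is a sequence of states $\sigma_n$ on $\cH^{\otimes n}$. The least eigenvalue $\lambda$ of $\sigma_1$ is positive, and for all $m,n\ge1$,
\begin{equation}\label{fact2}
R^{-1}\sigma_m\otimes\sigma_n\le\sigma_{m+n}\le R\,\sigma_m\otimes\sigma_n .
\end{equation}
\end{condition}

By taking partial traces, \eqref{fact1} extends to all $g$-separated finite sets. Condition~\ref{c2} implies $h\le1/\lambda$ and
\begin{equation}\label{sigmabound}
(\lambda/R)^n\,\II\le\sigma_n\le\II .
\end{equation}
From now on, $C$ denotes a positive constant which depends only on $R$, $g$ and $\lambda$, and which may change from line to line.

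\begin{example}[Gibbs states]
For $g=0$, Condition~\ref{c1} is the upper and lower factorization property of \cite{HMO07}. The Gibbs state of a translation-invariant finite-range interaction has this property at every positive temperature \cite[Lemma~4.2]{HMO07}. Its restrictions are comparable with the finite-volume Gibbs states, uniformly in the volume \cite[Lemma~2.1]{HMO07}. Hence the restrictions and the finite-volume Gibbs states both satisfy Condition~\ref{c2}.
\end{example}

\begin{example}[Finitely correlated states]
Let $\rho$ be generated, as in \cite{FNW92}, by a channel $\mathcal E_*$ from a finite-dimensional memory $\cK$ to $\cH\otimes\cK$ and a faithful invariant memory state $\varrho$. We call $\rho$ \emph{primitive} if the powers of $\mathcal T:=\tr_\cH\circ\,\mathcal E_*$ converge to $\Pi:X\mapsto\tr(X)\varrho$.

The Choi matrix of $\Pi$ is positive definite. Hence $2\Pi-\mathcal T^g$ and $\mathcal T^g-\frac12\Pi$ are completely positive for large $g$. Tracing out the $g$ sites between $I$ and $J$ applies $\mathcal T^g$ to the memory, and replacing this map by $\Pi$ produces $\rho_I\otimes\rho_J$. Thus Condition~\ref{c1} holds with $R=2$. The states $\rho_n$ need not be faithful.
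\end{example}

\begin{example}[Lower factorization cannot be omitted]\label{mixtures}
Let $\pi_0=\II/2$, $\pi_+=\operatorname{diag}(\frac34,\frac14)$ and $\pi_-=\operatorname{diag}(\frac14,\frac34)$. An equal mixture of two of the corresponding i.i.d.\ states satisfies the upper inequalities in \eqref{fact1} and \eqref{fact2}. It also satisfies \eqref{onestep} and its reverse, all with $R=3$.

Take $\rho_n=\frac12(\pi_0^{\otimes n}+\pi_+^{\otimes n})$ and $\sigma_n=\pi_0^{\otimes n}$. By Proposition~\ref{oneshot}, $\frac1nD_H^\eps$ tends to $0$ for $\eps<\frac12$ and to $D(\pi_+\|\pi_0)>0$ for $\eps>\frac12$.

Now take $\rho_n=\pi_0^{\otimes n}$ and $\sigma_n=\frac12(\pi_+^{\otimes n}+\pi_-^{\otimes n})$. Then $L=n\log\frac2{\sqrt3}-\frac{\log3}2|S_n|+O(1)$, where $S_n$ is a simple random walk. The second order term is therefore not Gaussian.
\end{example}

\section{Concentration inequalities for correlated states}\label{sec:conc}

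In this section we assume only Condition~\ref{c1}. For $\ell\ge g$, let $R_\ell\in[1,R]$ be the least constant such that
\begin{equation}\label{Rl}
R_\ell^{-1}\rho(A)\rho(B)\le\rho(AB)\le R_\ell\,\rho(A)\rho(B)
\end{equation}
for all positive local operators $A,B$ with $\ell$-separated supports. Put
\[
\kappa(R):=R^4\inf_{x>0}\frac{R\e^x-1}x .
\]
This function is non-decreasing, at least $1$, and tends to $1$ as $R\downarrow1$.

\subsection{A Hoeffding inequality}

\begin{theorem}\label{conc}
Assume Condition~\ref{c1}. Let $A=A^*$ be supported in $[1,m]$ with $\rho(A)=0$, and let $p\ge m+\ell$ with $\ell\ge g$. Then for all $k\ge1$ and $s\in\RR$,
\begin{align}
\rho\big(\e^{s\Sigma_k^p(A)}\big)&\le R_\ell\exp\big(\tfrac12R_\ell^4\,ks^2\|A\|^2\big),\label{hoeff}\\
\rho\big(\Sigma_k^p(A)^2\big)&\le k\rho(A^2)+(\kappa(R_\ell)-1)\,k\,\|A\|\,\rho(|A|).\label{varineq}
\end{align}
\end{theorem}

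Classical inequalities of this type usually assume summable dependence coefficients (see e.g.\ \cite{DMPU09}). We deduce Theorem~\ref{conc} from the next lemma, which makes no such assumption. Its proof uses two known devices. One is Sparre Andersen's decomposition of a path at its first maximum (see \cite[Ch.~XII]{F71}, and \cite{DDG13} for its use in inequalities). The other is the relation between persistence probabilities, records and the expected maximum for processes with stationary increments \cite{AGP18}.

\begin{lemma}\label{walk}
Let $(\eta_j)_{j\ge1}$ be a stationary sequence in $\{-1,0,1\}$ with $\PP(\eta_1=1)=\PP(\eta_1=-1)=q/2$. Suppose that
\[
R^{-1}\PP(E)\PP(F)\le\PP(E\cap F)\le R\,\PP(E)\PP(F)
\]
whenever $E$ depends on $\eta_1,\dots,\eta_k$ and $F$ depends on $\eta_{k+1},\dots,\eta_n$. Then $S_n:=\eta_1+\dots+\eta_n$ satisfies
\[
\EE\e^{sS_n}\le R\,\big(1+R^4q(\cosh s-1)\big)^n,\qquad s\in\RR .
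\]
\end{lemma}

\begin{proof}
By symmetry we may assume $s>0$. Put $S_0=0$ and $M_n=\max_{0\le k\le n}S_k$, and define
\[
u_n=\PP(S_n>S_k\text{ for }0\le k<n),\qquad u_n'=\PP(S_k<0\text{ for }1\le k\le n),\qquad w_n=\PP(M_n=0).
\]
In particular $u_0=w_0=1$.

The walk skips no integer. Hence $M_n$ is the number of strict records in $[1,n]$, and $M_n-S_n$ is the number of $k\in[0,n-1]$ such that $S_k>S_j$ for all $j\in(k,n]$. Taking expectations, and using stationarity and $\EE S_n=0$, we get $\sum_{k=1}^nu_k=\sum_{k=1}^nu_k'$ for all $n$. Thus $u_n=u_n'$ for $n\ge1$. Splitting off the first step, which must be $-1$, gives
\[
u_{n+1}=u'_{n+1}\le\tfrac12Rq\,w_n .
\]
Decomposing according to the first time at which $M_n$ is attained gives $1\ge R^{-1}\sum_{k=0}^nu_kw_{n-k}$. Hence $\sum_{k=0}^nu_ku_{n-k+1}\le R^2q/2$. For $0<z<1$, the series $U=\sum_{n\ge0}u_nz^n$ therefore satisfies
\begin{equation}\label{WH}
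U(U-1)\le\frac{R^2q}{2}\,\frac z{1-z}.
\end{equation}

Let $t_x$ be the first hitting time of the level $x\ge0$, and put $y_x=\EE z^{t_x}$, with $z^\infty=0$. The strict record times are the finite $t_x$, so $U=\sum_{x\ge0}y_x$. Decomposing according to the value of $t_x$ gives $y_{x+x'}\le Ry_xy_{x'}$. By Fekete's lemma, $\theta=\lim y_x^{1/x}$ exists and $y_x\ge\theta^x/R$. Also $\theta\le z<1$, because $t_x\ge x$. Inserting the lower bound on $y_x$ into \eqref{WH} yields
\[
\frac\theta{(1-\theta)^2}\le\frac{R^4q}{2(z^{-1}-1)}.
\]

Now take any $z$ with $z^{-1}>1+R^4q(\cosh s-1)$. The right hand side is then smaller than $1/(2\cosh s-2)=\e^{-s}/(1-\e^{-s})^2$. It follows that $\theta<\e^{-s}$, and so
\[
\sup_nz^n\,\EE\e^{sS_n}\le\sup_n\sum_{x\ge0}\e^{sx}z^n\,\PP(t_x\le n)\le\sum_{x\ge0}\e^{sx}y_x<\infty .
\]
The lower bound in the hypothesis gives $z^{nk}\EE\e^{sS_{nk}}\ge(z^n\EE\e^{sS_n}/R)^k$ for all $k$. Hence $\EE\e^{sS_n}\le Rz^{-n}$. Finally, let $z^{-1}$ decrease to $1+R^4q(\cosh s-1)$.
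\end{proof}

\begin{proof}[Proof of Theorem~\ref{conc}]
We may assume $\|A\|=1$. Let $A_\pm$ be the positive and negative parts of $A$. On the $j$-th block, measure the translate of the POVM $\{A_+,A_-,\II-|A|\}$, with outcomes $\eta_j=1,-1,0$. These outcomes satisfy the hypotheses of Lemma~\ref{walk} with constant $R_\ell$ and $q=\rho(|A|)$.

By convexity, $\e^{sA}\le\e^sA_++\e^{-s}A_-+\II-|A|$. Taking the tensor product over the blocks gives
\[
\rho\big(\e^{s\Sigma_k^p(A)}\big)\le\EE\e^{sS_k}\le R_\ell(\cosh s)^{R_\ell^4k},
\]
where the last step uses Lemma~\ref{walk}, $q\le1$ and Bernoulli's inequality. Since $\cosh s\le\e^{s^2/2}$, this proves \eqref{hoeff}.

As $S_k$ is an integer, comparison of power series gives $\cosh(sS_k)\ge1+S_k^2(\cosh s-1)$. Put $x=R_\ell^4qk(\cosh s-1)$. Lemma~\ref{walk} then yields
\[
1+(\cosh s-1)\,\EE S_k^2\le R_\ell\,\e^x .
\]
Optimizing over $s$ gives $\EE S_k^2\le\kappa(R_\ell)qk$. Moreover $A_+-A_-=A$, so $\EE\eta_i\eta_j$ equals the expectation of the product of the corresponding translates of $A$ when $i\ne j$. Thus $\rho(\Sigma_k^p(A)^2)=\EE S_k^2-kq+k\rho(A^2)$, which proves \eqref{varineq}.
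\end{proof}

\begin{corollary}\label{lorentz}
Assume Condition~\ref{c1}, and let $A=A^*$ be supported in $[1,p]$. Then, with $C$ depending only on $R$ and $g$,
\begin{equation}\label{layer}
\sd\big(\Sigma_k^p(A)\big)\le C\sqrt k\int_0^\infty\rho\big(\mathbf 1_{\{|A|>t\}}\big)^{1/2}\,dt .
\end{equation}
\end{corollary}

\begin{proof}
Write $A=\int_0^\infty A_t\,dt$ with $A_t=\operatorname{sgn}(A)\mathbf 1_{\{|A|>t\}}$. The operator $B=A_t-\rho(A_t)$ satisfies
\[
\rho(B^2)\le\|B\|\rho(|B|)\le4\rho\big(\mathbf 1_{\{|A|>t\}}\big).
\]
Split $\Sigma_k^p(B)$ into $g+1$ sums of period $(g+1)p$, and apply \eqref{varineq} with $\ell=g$ to each. Then integrate over $t$, using that $\sd$ is a seminorm.
\end{proof}

\subsection{Convergence of the variance of block sums}

We need to know that the constants in \eqref{Rl} improve with the separation. For classical mixing processes this is a theorem of Bradley \cite{B83}. A proof for quantum states is given in Appendix~\ref{app:mix}.

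\begin{lemma}\label{mixing}
Under Condition~\ref{c1}, $R_\ell\to1$ as $\ell\to\infty$.
\end{lemma}

\begin{proposition}\label{blocks}
Assume Condition~\ref{c1}. Let $A=A^*$ be supported in $[1,m]$, and let $p\ge m+g$. Then $c_k:=\sd(\Sigma_k^p(A))/\sqrt k$ converges to a finite limit.
\end{proposition}

\begin{proof}
We may assume $\rho(A)=0$ and $\|A\|\le1$, and we write $\Sigma_k=\Sigma_k^p(A)$. The sequence $c_k$ is bounded by \eqref{varineq}. Fix $y>0$, $\ell\ge g$ and $N\ge1$, and put $P=(N+\ell)p$. Let $B$ be obtained by clipping the spectrum of $\Sigma_N$ to $[-y\sqrt N,y\sqrt N]$. With $B'=\Sigma_N-B$ and $B''=\Sigma_{N+\ell}-\Sigma_N$, we have
\[
\Sigma_{k(N+\ell)}=\Sigma_k^P(B)+\Sigma_k^P(B')+\Sigma_k^P(B'').
\]

The translates of $B$ are $\ell$-separated. Moreover $\sd(B)^2\le\rho(\Sigma_N^2)=Nc_N^2$ and $\|B-\rho(B)\|\le2y\sqrt N$. By \eqref{varineq},
\[
\sd\big(\Sigma_k^P(B)\big)^2\le kN\big(c_N^2+4y^2(\kappa(R_\ell)-1)\big).
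\]
By \eqref{hoeff} and Markov's inequality, $\rho(\mathbf 1_{\{|\Sigma_N|>x\sqrt N\}})\le2R\,\e^{-x^2/(2R^4)}$ for $x>0$. Together with $\|B''\|\le\ell$, Corollary~\ref{lorentz} then gives
\[
\sd\big(\Sigma_k^P(B')\big)\le C\sqrt{kN}\int_y^\infty\e^{-x^2/(4R^4)}dx,\qquad\sd\big(\Sigma_k^P(B'')\big)\le C\ell\sqrt k .
\]
Every $\Sigma_n$ differs from some $\Sigma_{k(N+\ell)}$ by at most $N+\ell$ in norm. Therefore
\[
\limsup_nc_n\le\big(c_N^2+4y^2(\kappa(R_\ell)-1)\big)^{1/2}+C\int_y^\infty\e^{-x^2/(4R^4)}dx+\frac{C\ell}{\sqrt N}.
\]
Let $N\to\infty$ along a subsequence realizing $\liminf_Nc_N$. Then let $\ell\to\infty$, using Lemma~\ref{mixing}, and finally let $y\to\infty$. This gives $\limsup c_n\le\liminf c_n$.
\end{proof}

\section{The quantum information variance rate}\label{sec:var}

Write $L_n=L(\rho_n\|\sigma_n)$, $D_n=D(\rho_n\|\sigma_n)$ and $V_n=V(\rho_n\|\sigma_n)$.

\begin{theorem}\label{rates}
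Under Conditions~\ref{c1} and~\ref{c2}, the limits $d=\lim D_n/n$ and $v=\lim V_n/n$ exist. Moreover $0\le d\le C$, and for all $n$,
\[
|D_n-nd|\le C,\qquad V_n\le Cn .
\]
\end{theorem}

Since $\rho_n$ may be singular, we introduce
\[
\tilde\rho_n:=\rho_n+h^{-n}\II,\qquad H_n:=\log\tilde\rho_n-\log\sigma_n,\qquad U_n(t):=\sigma_n^{-it}\tilde\rho_n^{\,it}\quad(t\in\RR).
\]
Then $\tr\tilde\rho_n=2$, the operator $U_n(t)$ is unitary, and $\|H_n\|\le Cn$ by \eqref{sigmabound}. For an interval $I$, let $H_I$ and $U_I(t)$ be the translates of $H_{|I|}$ and $U_{|I|}(t)$ to $I$. We also put
\[
\Omega_n:=\rho_n^{1/2},\qquad\xi_n:=\rho_n^{1/2}\log\rho_n-(\log\sigma_n)\rho_n^{1/2},
\]
so that $D_n=\langle\Omega_n,\xi_n\rangle$ and $V_n=\|\xi_n-D_n\Omega_n\|_2^2$. The next lemma shows that a bounded number of cuts has a bounded effect on these objects.

\begin{lemma}\label{cut}
Let $I_1,\dots,I_k$ be pairwise $g$-separated subintervals of $[1,n]$ which leave at most $w$ sites uncovered, the case $k=0$ being allowed. There is a constant $K$, depending only on $k,w,R,g,\lambda$, such that
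\begin{align}
\Big\|\xi_n-\sum_jH_{I_j}\Omega_n\Big\|_2&\le K,\label{cut1}\\
\Big|\EE\e^{itL_n}-\rho\Big(\prod_jU_{I_j}(t)\Big)\Big|&\le K|t|,\qquad t\in\RR.\label{cut2}
\end{align}
\end{lemma}

\begin{proof}
Let $\tau$ be the tensor product of $\tilde\rho_{|I_j|}$ on the intervals $I_j$ and the identity on the uncovered sites. Define $\tau'$ in the same way from the $\sigma_{|I_j|}$. By \eqref{twirl}, \eqref{fact1}, \eqref{fact2} and \eqref{sigmabound}, there is $K_0$, with the stated dependence, such that
\[
\rho_n\le K_0\tau,\qquad\tr\tau\le K_0,\qquad K_0^{-1}\tau'\le\sigma_n\le K_0\tau' .
\]
Operator monotonicity of the logarithm, followed by Duhamel's formula, gives
\[
\|\log\sigma_n-\log\tau'\|\le\log K_0,\qquad\|\sigma_n^{-it}-(\tau')^{-it}\|\le|t|\log K_0 .
\]

Let $L=L(\rho_n\|\tau)$. Then $\EE\e^{-L}\le\tr\tau\le K_0$. Also $\EE\e^L=\tr\rho_n^2\tau^{-1}\le K_0$, because $\|\rho_n^{1/2}\tau^{-1}\rho_n^{1/2}\|\le K_0$. Since $x^2\le\e^x+\e^{-x}$, we get $\EE L^2\le2K_0$. Expanding in the eigenbases of $\rho_n$ and $\tau$,
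\begin{align*}
\|\rho_n^{1/2}\log\rho_n-(\log\tau)\Omega_n\|_2^2&=\EE L^2\le2K_0,\\
\|\rho_n^{1/2+it}-\tau^{it}\Omega_n\|_2^2&=\EE|\e^{itL}-1|^2\le2K_0t^2 .
\end{align*}
Now \eqref{cut1} follows from $\sum_jH_{I_j}=\log\tau-\log\tau'$. Likewise \eqref{cut2} follows from the identities $\EE\e^{itL_n}=\langle\Omega_n,\sigma_n^{-it}\rho_n^{1/2+it}\rangle$ and $\prod_jU_{I_j}(t)=(\tau')^{-it}\tau^{it}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rates}]
Applying \eqref{cut1} to the single interval $[1,n]$ gives $\|\xi_n-H_n\Omega_n\|_2\le C$. Projecting onto $\Omega_n$ and onto its orthogonal complement, we get
\begin{equation}\label{HvsL}
|D_n-\rho(H_n)|\le C,\qquad\big|\sqrt{V_n}-\sd(H_n)\big|\le C .
\end{equation}
It also follows that $\|H_n-\sum_jH_{I_j}\|_\rho\le K+C$ in the setting of Lemma~\ref{cut}.

Let $J=[m+g+1,m+n]$, with $H_J=0$ if $J$ is empty. Then both $\|H_{m+n}-H_m-H_J\|_\rho$ and $\|\gamma^m(H_n)-H_J\|_\rho$ are at most $C$. This gives the first of the two bounds
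\begin{equation}\label{almost}
\|H_{m+n}-H_m-\gamma^m(H_n)\|_\rho\le C,\qquad\|H_p-H_{p-g}\|_\rho\le C\quad(p>g),
\end{equation}
and the second comes from the single interval $[1,p-g]$. By \eqref{almost}, \eqref{fekete} and \eqref{HvsL}, the limit $d$ exists and $|D_n-nd|\le C$. We have $0\le d\le C$ because $D_n\ge0$ and $\|H_n\|\le Cn$.

Suppose that $A=A^*$ is supported in $[1,p]$, with $\|A\|_\rho\le C$ and $\|A\|\le Cp$. The integrand in \eqref{layer} is then at most $\min(1,C/t)$, and it vanishes for $t>Cp$. Hence
\begin{equation}\label{logbound}
\sd\big(\Sigma_k^p(A)\big)\le C\sqrt k\,\log(2p).
\end{equation}
By \eqref{almost}, this applies to $E_m:=H_{2m}-H_m-\gamma^m(H_m)$ with period $2m$. For integers $a\ge0$ we have the telescoping identity
\[
H_{2^ap}-\Sigma_{2^a}^p(H_p)=\sum_{i=0}^{a-1}\Sigma_{2^{a-i-1}}^{2^{i+1}p}(E_{2^ip}).
\]
The standard deviation of the right hand side is at most
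\[
C\sum_{i\ge0}2^{(a-i)/2}\log(2^{i+2}p)\le C\,2^{a/2}\log(2p).
\]

For general $k$, cut $[1,kp]$ according to the binary expansion of $k$. There are at most $\log_2k$ cuts, each costing $C$ by \eqref{almost}, and the sum of the numbers $2^{a/2}$ which occur is at most $C\sqrt k$. Thus
\begin{equation}\label{multiscale}
\sd\big(H_{kp}-\Sigma_k^p(H_p)\big)\le C\sqrt k\,\log(2p)\qquad\text{for all }k,p\ge1 .
\end{equation}
Taking $p=1$ and applying \eqref{logbound} to $H_1$ gives $\sd(H_n)\le C\sqrt n$. By \eqref{HvsL}, $V_n\le Cn$.

Finally, fix $p>g$ and let $k=\lfloor n/p\rfloor$. By \eqref{almost}, $\|H_n-H_{kp}\|_\rho\le Cp$. Combining this with \eqref{multiscale}, and with \eqref{logbound} for $A=H_p-H_{p-g}$, we obtain
\[
\big|\sd(H_n)-\sd\big(\Sigma_k^p(H_{p-g})\big)\big|\le C\sqrt k\,\log(2p)+Cp .
\]
By Proposition~\ref{blocks}, $\sd(\Sigma_k^p(H_{p-g}))/\sqrt n$ converges as $n\to\infty$. The upper and lower limits of $\sd(H_n)/\sqrt n$ therefore differ by at most $C\log(2p)/\sqrt p$. Since $p$ is arbitrary, they are equal, and \eqref{HvsL} shows that $V_n/n$ converges.
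\end{proof}

\section{Finite blocklength bounds for correlated states}\label{sec:fin}

\begin{theorem}\label{finite}
Assume Conditions~\ref{c1} and~\ref{c2}. There is a constant $C$, depending only on $R$, $g$ and $\lambda$, such that for all $n\ge1$ and $\eps\in(0,1)$,
\[
-C\sqrt{n\log\tfrac2\eps}\;\le\;D_H^\eps(\rho_n\|\sigma_n)-nd\;\le\;C\sqrt{n\log\tfrac2{1-\eps}}+\log\tfrac1{1-\eps}.
\]
In particular, for all $r>0$ the Hoeffding error satisfies
\[
\tilde\beta_n(r)\le\exp\big(-nd+Cn\sqrt r+C\sqrt n\,\big).
\]
\end{theorem}

For the proof, put
\[
Z_n:=L_n-nd,\qquad\Lambda_n(s):=\log\EE\e^{sZ_n},\qquad F_n(s):=\log Q_{1+s}(\rho_n\|\sigma_n)-snd .
\]
For $0<|s|\le\frac12$, the inequalities \eqref{sandwich} read
\begin{equation}\label{FL}
\frac{\Lambda_n(s')}{s'}\le\frac{F_n(s)}s\le\frac{\Lambda_n(s)}s,\qquad s':=\frac s{1+s}.
\end{equation}
The map $c\mapsto\Lambda_n(cs)/c$ is non-decreasing for $c>0$, and $\frac1{1+s}\in[\frac12,2]$. Hence
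\begin{equation}\label{FL2}
2\Lambda_n(s/2)\le F_n(s)\le\tfrac12\Lambda_n(2s),\qquad|s|\le\tfrac12 .
\end{equation}
We use $F_n$ because it is almost additive in $n$ for both signs of $s$, even when $g>0$. For $g=0$, almost additivity of the sandwiched divergence was used in \cite{MO15}.

\begin{lemma}\label{additive}
There are a function $f$ on $[-\frac12,\frac12]$ and a constant $b\ge1$, depending only on $R,g,\lambda$, such that $|f(s)|\le b$ and $|F_n(s)-nf(s)|\le b$ for all $n$ and $|s|\le\frac12$.
\end{lemma}

\begin{proof}
Write $X\asymp Y$ if $C^{-1}Y\le X\le CY$, uniformly in $\alpha\in[\frac12,\frac32]$. The map $Y\mapsto\tr Y^\alpha$ is monotone on positive operators, and $x\mapsto x^{(1-\alpha)/\alpha}$ is operator monotone, increasing or decreasing. Therefore $\omega\asymp\omega'$ and $\tau\asymp\tau'$ imply $Q_\alpha(\omega\|\tau)\asymp Q_\alpha(\omega'\|\tau')$.

Next let $Y\ge0$ act on $\cK\otimes\cG$, with $G=\dim\cG\le C$. We claim that $\tr Y^\alpha\asymp\tr(\tr_\cG Y)^\alpha$. One direction follows from \eqref{twirl}. For the other, let $Y_{ii}$ be the diagonal blocks of $Y$. Then
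\[
\tr\Big(\sum_iY_{ii}\Big)^\alpha\le G\sum_i\tr Y_{ii}^\alpha\le G^2\tr Y^\alpha .
\]
The first inequality is subadditivity of $\tr(\cdot)^\alpha$ for $\alpha\le1$ and convexity for $\alpha\ge1$. The second is eigenvalue interlacing. The claim implies
\[
Q_\alpha(\omega\|\tau\otimes\II_\cG)\asymp Q_\alpha(\tr_\cG\omega\|\tau).
\]

Let $q_n=Q_\alpha(\rho_n\|\sigma_n)$. We have $\sigma_{n+g}\asymp\sigma_n\otimes\II$ and $\sigma_{m+g+n}\asymp\sigma_m\otimes\II\otimes\sigma_n$. The two properties above, \eqref{fact1} and the multiplicativity of $Q_\alpha$ now give
\[
q_{m+n}\asymp q_{m+g+n}\asymp q_mq_n,\qquad q_1\asymp1 .
\]
The lemma follows from \eqref{fekete} and $0\le d\le C$.
\end{proof}

\begin{lemma}\label{subg}
For all $n$ and $|s|\le\frac14$, we have $\Lambda_n(s)\le C(1+ns^2)$.
\end{lemma}

\begin{proof}
By \eqref{FL2} and Lemma~\ref{additive}, it suffices to show that $f(s)\le Cs^2$ on $[-\frac12,\frac12]$. This is clear for $s=0$ and for $|s|>\frac1{16}$.

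Let $0<|s|\le\frac1{16}$. Theorem~\ref{rates} gives $\EE Z_n^2\le Cn$. Using \eqref{FL2}, the inequality $\e^x\le1+|x|\e^x$ and the Cauchy--Schwarz inequality, we get
\[
\e^{2F_n(s)}\le\EE\e^{2sZ_n}\le1+C|s|\sqrt n\,\e^{\Lambda_n(4s)/2}\le1+C|s|\sqrt n\,\e^{F_n(8s)/4}.
\]
Suppose that $f(s)>0$ and $f(8s)\le64f(s)$. Since $f(s)\le b$, there is $n$ with $2b\le nf(s)\le3b$. For this $n$ we have $F_n(s)\ge b$ and $F_n(8s)\le193b$. The last display then forces $ns^2\ge1/C$, so $f(s)\le3b/n\le Cs^2$. In all cases, therefore,
\[
\frac{f(s)}{s^2}\le\max\Big\{C,\ \frac{f(8s)}{(8s)^2}\Big\}.
\]
Iterate this inequality until the argument has modulus in $(\frac1{16},\frac12]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
Let $\delta\in(0,1)$ and $y=\log(2/\delta)\ge\log2$. Suppose first that $y\le n$. Markov's inequality and Lemma~\ref{subg} with $s=\pm\frac14\sqrt{y/n}$ give, for a large enough $C$,
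\[
\PP\big(\pm Z_n\ge C\sqrt{ny}\,\big)\le\e^{-y}=\delta/2 .
\]
With $\delta=\eps$, Proposition~\ref{oneshot}(i) gives the lower bound. With $\delta=1-\eps$, we have $\PP(Z_n\le C\sqrt{ny})\ge\eps+\delta/2$. Proposition~\ref{oneshot}(ii) then gives the upper bound, since $2\log(4/\delta)\le4y\le4\sqrt{ny}$.

Now suppose that $y>n$. The lower bound follows from $D_H^\eps\ge0$ and $d\le C$. For the upper bound, \eqref{sigmabound} gives $\sigma_n\ge(\lambda/R)^n\rho_n$, and hence $\beta_n(\eps)\ge(1-\eps)(\lambda/R)^n$.
\end{proof}

\section{Second order and moderate deviation analysis for correlated states}\label{sec:mod}

\subsection{Second order asymptotics}

\begin{theorem}\label{second}
Under Conditions~\ref{c1} and~\ref{c2}, $Z_n/\sqrt n$ converges in law to a centred normal variable of variance $v$, which is the constant $0$ if $v=0$. Consequently, for every $\eps\in(0,1)$,
\[
D_H^\eps(\rho_n\|\sigma_n)=nd+\sqrt{nv}\,\Phi^{-1}(\eps)+o(\sqrt n).
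\]
\end{theorem}

\begin{proof}
We apply Bernstein's blocking method (see \cite{IL71}) to the unitaries $U_I(t)$. Fix $u\in\RR$, an integer $k\ge\max(1,u^2v)$ and $\ell\ge g$. For large $n$, put $m=\lfloor n/k\rfloor-\ell$. Choose $k$ pairwise $\ell$-separated intervals $I_j\subset[1,n]$ of length $m$. They leave fewer than $k(\ell+1)$ sites uncovered.

Every contraction is a combination of four positive contractions with coefficients of modulus one. Hence \eqref{Rl} gives $|\rho(AB)-\rho(A)\rho(B)|\le16(R_\ell-1)$ for contractions with $\ell$-separated supports. It follows that
\[
\Big|\rho\Big(\prod_jU_{I_j}(t)\Big)-\rho\big(U_m(t)\big)^k\Big|\le16k(R_\ell-1).
\]
Take $t=u/\sqrt n$. Apply \eqref{cut2} to this family of intervals, and also to $L_m$ with the single interval $[1,m]$. Since $(n-km)d$ is bounded, we obtain
\[
\limsup_{n\to\infty}\Big|\EE\e^{iuZ_n/\sqrt n}-\big(\EE\e^{iuZ_m/\sqrt n}\big)^k\Big|\le16k(R_\ell-1).
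\]

By Theorem~\ref{rates}, $\EE Z_m$ is bounded and $\EE Z_m^2/n\to v/k$. Lemma~\ref{subg} at $s=\pm1/(4\sqrt m)$ gives $\EE|Z_m|^3\le Cm^{3/2}$. Taylor's formula therefore yields
\[
\limsup_{n\to\infty}\Big|\EE\e^{iuZ_m/\sqrt n}-\Big(1-\frac{u^2v}{2k}\Big)\Big|\le C|u|^3k^{-3/2}.
\]
Both numbers being compared have modulus at most one. Hence
\[
\limsup_{n\to\infty}\Big|\EE\e^{iuZ_n/\sqrt n}-\Big(1-\frac{u^2v}{2k}\Big)^k\Big|\le16k(R_\ell-1)+\frac{C|u|^3}{\sqrt k}.
\]
Let $\ell\to\infty$, using Lemma~\ref{mixing}, and then let $k\to\infty$. The characteristic functions converge to $\e^{-u^2v/2}$, which proves the convergence in law.

It follows that $\lim_n\PP(Z_n\le x\sqrt n)$ is smaller than $\eps$ for $x<\sqrt v\,\Phi^{-1}(\eps)$ and larger than $\eps$ for $x>\sqrt v\,\Phi^{-1}(\eps)$. Proposition~\ref{oneshot} gives the expansion.
\end{proof}

\subsection{Moderate deviations}

\begin{theorem}\label{moderate}
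Assume Conditions~\ref{c1} and~\ref{c2}. Let $\{a_n\}$ be a moderate sequence and $\eps_n=\e^{-na_n^2}$. Then
\begin{align}
\tfrac1nD_H^{\eps_n}(\rho_n\|\sigma_n)&=d-\sqrt{2v}\,a_n+o(a_n),\label{mod1}\\
\tfrac1nD_H^{1-\eps_n}(\rho_n\|\sigma_n)&=d+\sqrt{2v}\,a_n+o(a_n).\label{mod2}
\end{align}
\end{theorem}

The proof transfers the central limit theorem to all moderate scales through the function $f$ of Lemma~\ref{additive}.

\begin{lemma}\label{taylor}
As $s\to0$, we have $f(s)=\frac12vs^2+o(s^2)$.
\end{lemma}

\begin{proof}
For fixed $u$, the variables $\e^{uZ_n/\sqrt n}$ have bounded second moments, by Lemma~\ref{subg}. Theorem~\ref{second} therefore gives $\Lambda_n(u/\sqrt n)\to vu^2/2$. The convergence is locally uniform in $u$, because these functions are convex. By \eqref{FL}, $F_n(u_n/\sqrt n)\to vu^2/2$ whenever $u_n\to u\ne0$.

Fix $u>0$, and for small $s\ne0$ let $n=\lceil u^2/s^2\rceil$. Then $n\to\infty$ and $ns^2\to u^2$ as $s\to0$. Since $|F_n(s)-nf(s)|\le b$, we get
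\[
\limsup_{s\to0}\Big|\frac{f(s)}{s^2}-\frac v2\Big|\le\frac b{u^2}.
\]
Let $u\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{moderate}]
Let $s_n/a_n\to u\ne0$. Since $a_n\to0$ and $na_n^2\to\infty$, Lemmas~\ref{additive} and~\ref{taylor} give $F_n(s_n)/(na_n^2)\to vu^2/2$. For small $s\ne0$, \eqref{FL} implies
\[
\frac{F_n(s)}s\le\frac{\Lambda_n(s)}s\le\frac{F_n(s'')}{s''},\qquad s'':=\frac s{1-s}.
\]
Therefore
\[
\lim_{n\to\infty}\frac1{na_n^2}\log\EE\e^{ua_nZ_n}=\frac{vu^2}2\qquad\text{for all }u\in\RR .
\]
This limit is finite and differentiable on $\RR$. By the G\"artner--Ellis theorem \cite[Theorem~2.3.6]{DZ98}, $Z_n/(na_n)$ satisfies the large deviation principle with speed $na_n^2$ and rate function $x^2/(2v)$. If $v=0$, the rate function is $0$ at the origin and $+\infty$ elsewhere.

Fix $x_-<\sqrt{2v}<x_+$. For both signs and all large $n$, it follows that
\[
\PP(\pm Z_n\ge x_+na_n)\le\eps_n/2,\qquad\PP(\pm Z_n>x_-na_n)\ge2\eps_n .
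\]
(If $v=0$, then $x_-<0$ and the second probability tends to one.) Proposition~\ref{oneshot} now gives
\begin{align*}
-x_+na_n&\le D_H^{\eps_n}(\rho_n\|\sigma_n)-nd\le-x_-na_n+2\log(2/\eps_n),\\
x_-na_n&\le D_H^{1-\eps_n}(\rho_n\|\sigma_n)-nd\le x_+na_n+2\log(4/\eps_n).
\end{align*}
The logarithmic terms are $O(na_n^2)=o(na_n)$. Letting $x_\pm\to\sqrt{2v}$ completes the proof.
\end{proof}

When $v>0$, Theorem~\ref{moderate} shows that the order $\sqrt{n\log(1/\eps)}$ in the lower bound of Theorem~\ref{finite} cannot be improved. The theorem also extends to null hypotheses which are not restrictions of a single state, such as finite-volume Gibbs states.

\begin{corollary}
Let $\{\rho_n'\}$ be a sequence of states satisfying the inequalities \eqref{fact2}, and let $\{\sigma_n\}$ satisfy Condition~\ref{c2}. Then there are constants $d,v\ge0$ such that \eqref{mod1} and \eqref{mod2} hold for $(\rho_n',\sigma_n)$ and every moderate sequence.
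\end{corollary}

\begin{proof}
Each marginal of $\rho_N'$ on $n$ consecutive sites lies between $R^{-2}\rho_n'$ and $R^2\rho_n'$. Average these marginals over their positions, and let $N\to\infty$ along a diagonal subsequence. The limits are the restrictions of a translation-invariant state $\rho$ with $R^{-2}\rho_n'\le\rho_n\le R^2\rho_n'$. This state satisfies Condition~\ref{c1} with $g=0$ and constant $R^7$.

Replacing $\rho_n'$ by $\rho_n$ changes both $\alpha(T)$ and $1-\alpha(T)$ by a factor of at most $R^2$. Multiplying $\eps_n$ by a constant changes $a_n$ by a factor $1+o(1)$. The claim therefore follows from Theorem~\ref{moderate} for $\rho$.
\end{proof}

\begin{remark}
The rates $d$ and $v$ cannot be replaced by one-site quantities. Section~6 of the arXiv version of \cite{RD18} states the converse bound
\[
\tfrac1nD_H^{\eps_n}\le D(\rho_1\|\sigma_1)-\sqrt{2V(\rho_1\|\sigma_1)}\,a_n+o(a_n)
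\]
under the reverse of \eqref{onestep}. This fails in general. Let $\rho$ be the stationary binary Markov chain with flip probability $\frac14$, and let $\sigma_n=2^{-n}\II$. The reverse of \eqref{onestep} and both of our conditions hold with $R=2$ and $g=0$. Here $\rho_1=\sigma_1$, but $\frac1nD_H^{\eps_n}\to d=\frac34\log3-\log2>0$. Our proofs use no result of \cite{RD18}.
\end{remark}

\section{Application to classical-quantum channels with memory}\label{sec:chan}

Let $\mathcal X$ be a finite alphabet, and let $\cW_n$ map words in $\mathcal X^n$ to states on $\cH^{\otimes n}$. Let $M^*(\cW_n,\eps)$ be the largest number of messages which can be sent through $\cW_n$ with average error at most $\eps$.

We make two assumptions. First, tracing out the first (respectively last) output of $\cW_{n+1}(x)$ gives the output of $\cW_n$ on the word $x$ with its first (respectively last) letter removed. Second, for all $x\in\mathcal X^m$ and $y\in\mathcal X^n$,
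\begin{equation}\label{chanfact}
R^{-1}\cW_m(x)\otimes\cW_n(y)\le\cW_{m+n}(xy)\le R\,\cW_m(x)\otimes\cW_n(y).
\end{equation}

For a probability distribution $p$ on $\mathcal X$, put
\[
\rho_n:=\sum_{x\in\mathcal X^n}p^{\otimes n}(x)\,|x\rangle\langle x|\otimes\cW_n(x),
\]
and let $\sigma_n$ be the product of the input and output marginals of $\rho_n$. By \eqref{chanfact}, both states are supported in $(\operatorname{supp}\sigma_1)^{\otimes n}$. On this space they satisfy Conditions~\ref{c1} and~\ref{c2} with $g=0$. Let $d_p$ and $v_p$ be the rates given by Theorem~\ref{rates}.

\begin{proposition}\label{channels}
Under these two assumptions, there is a constant $C$, depending only on $R$ and the least nonzero eigenvalue of $\sigma_1$, such that for all $n$ and $\eps\in(0,1)$,
\[
\log M^*(\cW_n,\eps)\ge nd_p-C\sqrt{n\log(4/\eps)}-\log(18/\eps).
\]
For every moderate sequence,
\[
\log M^*(\cW_n,\eps_n)\ge nd_p-\sqrt{2v_p}\,na_n+o(na_n).
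\]
If $p$ achieves the Holevo capacity $\chi^*(\cW_1)$, then $d_p\ge\chi^*(\cW_1)$.
\end{proposition}

\begin{proof}
For every $M$, $c>0$ and $\eps'\in(0,1)$, the random coding argument of Wang and Renner \cite{WR12} gives a code of size $M$ with average error at most
\[
(1+c)\eps'+(2+c+c^{-1})(M-1)\beta_n(\eps').
\]
Taking $c=\frac12$ and $\eps'=\eps/2$, we obtain $\log M^*(\cW_n,\eps)\ge D_H^{\eps/2}(\rho_n\|\sigma_n)-\log(18/\eps)$. The two bounds now follow from Theorems~\ref{finite} and~\ref{moderate}.

Finally, $D_n$ is the mutual information between the input word and the output. The input letters are independent, so the chain rule and data processing give $D_n\ge nD_1$. For an optimal $p$ we have $D_1=\chi^*(\cW_1)$.
\end{proof}

For this class of channels, Proposition~\ref{channels} removes the loss of order $n\sqrt{\log R}$ from the achievability bounds of \cite[Section~7]{RD18}.

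\section{Summary and discussion}

Under two-sided factorization, we have shown that the quantum information variance has a rate. Together with the relative entropy rate, it determines the second order and moderate deviation behaviour of the Stein error. The cutting argument for walks replaces the mixing rates or analyticity on which such expansions usually rest.

Several questions remain. The constant in Theorem~\ref{finite} can be traced through the proof, but it is large, and \eqref{RD1} may be numerically better for small $n$ or for $R$ very close to $1$. We give no rate for the remainders in Theorems~\ref{second} and~\ref{moderate}. Translation invariance enters Lemma~\ref{walk} through the identity $u_n=u_n'$, so our results do not cover the non-homogeneous sequences considered in \cite{RD18}. For channels we have proved achievability only. A matching converse would have to account for correlated inputs.

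\begin{thebibliography}{99}

\bibitem{AMV12} K.~M.~R. Audenaert, M.~Mosonyi and F.~Verstraete. Quantum state discrimination bounds for finite sample size. \emph{J. Math. Phys.} 53:122205, 2012.

\bibitem{AGP18} F.~Aurzada, N.~Guillotin-Plantard and F.~P\`ene. Persistence probabilities for stationary increment processes. arXiv:1606.00236, 2016.

\bibitem{B83} R.~C. Bradley. On the $\psi$-mixing condition for stationary random sequences. \emph{Trans. Amer. Math. Soc.} 276:55--66, 1983.

\bibitem{CH18} H.-C. Cheng and M.-H. Hsieh. Moderate deviation analysis for classical-quantum channels and quantum hypothesis testing. \emph{IEEE Trans. Inf. Theory} 64, 2018. arXiv:1701.03195.

\bibitem{CTT17} C.~T. Chubb, V.~Y.~F. Tan and M.~Tomamichel. Moderate deviation analysis for classical communication over quantum channels. \emph{Comm. Math. Phys.} 355, 2017. arXiv:1701.03114.

\bibitem{DPR16} N.~Datta, Y.~Pautrat and C.~Rouz\'e. Second-order asymptotics for quantum hypothesis testing in settings beyond i.i.d.\ -- quantum lattice systems and more. \emph{J. Math. Phys.} 57, 2016. arXiv:1510.04682.

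\bibitem{DMPU09} J.~Dedecker, F.~Merlev\`ede, M.~Peligrad and S.~Utev. Moderate deviations for stationary sequences of bounded random variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45, 2009. arXiv:0711.3924.

\bibitem{DDG13} A.~Dembo, J.~Ding and F.~Gao. Persistence of iterated partial sums. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.

\bibitem{DZ98} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Second edition, Springer, 1998.

\bibitem{FNW92} M.~Fannes, B.~Nachtergaele and R.~F. Werner. Finitely correlated states on quantum spin chains. \emph{Comm. Math. Phys.} 144:443--490, 1992.

\bibitem{F71} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II. Second edition, Wiley, 1971.

\bibitem{HMO07} F.~Hiai, M.~Mosonyi and T.~Ogawa. Large deviations and Chernoff bound for certain correlated states on a spin chain. \emph{J. Math. Phys.} 48:123301, 2007.

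\bibitem{HMO08} F.~Hiai, M.~Mosonyi and T.~Ogawa. Error exponents in hypothesis testing for correlated states on a spin chain. \emph{J. Math. Phys.} 49:032112, 2008.

\bibitem{HP91} F.~Hiai and D.~Petz. The proper formula for relative entropy and its asymptotics in quantum probability. \emph{Comm. Math. Phys.} 143:99--114, 1991.

\bibitem{IL71} I.~A. Ibragimov and Yu.~V. Linnik. \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff, 1971.

\bibitem{JOPS12} V.~Jak\v{s}i\'c, Y.~Ogata, C.-A. Pillet and R.~Seiringer. Quantum hypothesis testing and non-equilibrium statistical mechanics. \emph{Rev. Math. Phys.} 24:1230002, 2012.

\bibitem{J18} A.~Jen\v{c}ov\'a. R\'enyi relative entropies and noncommutative $L_p$-spaces. \emph{Ann. Henri Poincar\'e} 19, 2018.

\bibitem{L14} K.~Li. Second-order asymptotics for quantum hypothesis testing. \emph{Ann. Statist.} 42:171--189, 2014.

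\bibitem{LVK26} J.~Lizarribar-Carrillo, G.~Vazquez-Vilar and T.~Koch. Non-asymptotic bounds via the Nussbaum--Szko{\l}a mapping for quantum hypothesis testing. arXiv:2610.39784.

\bibitem{MWT26} Y.~Mori, K.~Watanabe and R.~Takagi. Universal work extraction for correlated quantum states on 1D spin chains. arXiv:2612.49181.

\bibitem{MO15} M.~Mosonyi and T.~Ogawa. Two approaches to obtain the strong converse exponent of quantum hypothesis testing for general sequences of quantum states. \emph{IEEE Trans. Inf. Theory} 61:6975--6994, 2015.

\bibitem{NS09} M.~Nussbaum and A.~Szko{\l}a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Ann. Statist.} 37:1040--1057, 2009.

\bibitem{ON00} T.~Ogawa and H.~Nagaoka. Strong converse and Stein's lemma in quantum hypothesis testing. \emph{IEEE Trans. Inf. Theory} 46:2428--2433, 2000.

\bibitem{RD18} C.~Rouz\'e and N.~Datta. Finite blocklength and moderate deviation analysis of hypothesis testing of correlated quantum states and application to classical-quantum channels with memory. \emph{IEEE Trans. Inf. Theory} 64:593, 2018. arXiv:1612.01464.

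\bibitem{T16} M.~Tomamichel. \emph{Quantum Information Processing with Finite Resources}. Springer, 2016.

\bibitem{TH13} M.~Tomamichel and M.~Hayashi. A hierarchy of information quantities for finite block length analysis of quantum tasks. \emph{IEEE Trans. Inf. Theory} 59:7693--7710, 2013.

\bibitem{WR12} L.~Wang and R.~Renner. One-shot classical-quantum capacity and hypothesis testing. \emph{Phys. Rev. Lett.} 108:200501, 2012.

\bibitem{WH17} S.~Watanabe and M.~Hayashi. Finite-length analysis on tail probability for Markov chain and application to simple hypothesis testing. \emph{Ann. Appl. Probab.} 27, 2017.

\bibitem{W18} M.~M. Wilde. Optimized quantum $f$-divergences and data processing. \emph{J. Phys. A} 51:374002, 2018.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{oneshot}}\label{app:oneshot}

(i) Order the eigenvalues $\omega_i$ increasingly. Let $P_i$ be the spectral projection of $\tau$ for the interval $(0,\e^{-x}\omega_i)$, and let $T$ be the projection onto the span of the vectors $P_ie_i$. Then $\|(\II-T)e_i\|\le\|(\II-P_i)e_i\|$, so $\alpha(T)\le\PP(L\le x)\le\eps$.

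The projections $P_i$ increase with $i$. The Gram--Schmidt procedure therefore gives an orthonormal basis of the range of $T$ with at most one vector for each $i$, lying in the range of $P_i$. Hence $\beta(T)\le\sum_i\e^{-x}\omega_i=\e^{-x}$.

\medskip\noindent
(ii) Let $T$ be any test and $\theta\in\RR$. We use $T\ge T^2$, $\II-T\ge(\II-T)^2$ and the scalar inequality $a|z|^2+b|z'|^2\ge\frac{ab}{a+b}|z+z'|^2$. They give
\begin{align*}
\alpha(T)+\e^\theta\beta(T)&\ge\sum_{i,j}\Big(\omega_i|\langle e_i|\II-T|f_j\rangle|^2+\e^\theta\tau_j|\langle e_i|T|f_j\rangle|^2\Big)\\
&\ge\EE\,\frac1{1+\e^{L-\theta}}\;\ge\;\PP(L\le x)-\e^{x-\theta}.
\end{align*}
If $\alpha(T)\le\eps$, the choice $\e^{x-\theta}=\delta/2$ yields $\beta(T)\ge\e^{-x}\delta^2/4$. \qed

\section{Proof of Lemma~\ref{mixing}}\label{app:mix}

For $\ell\ge g$, let $r_\ell^+$ and $r_\ell^-$ be the supremum and the infimum of $\rho(AB)$ over positive local operators $A,B$ with $\ell$-separated supports and $\rho(A)=\rho(B)=1$. If $\rho(A)\rho(B)=0$, then $\rho(AB)=0$ by \eqref{fact1}. Hence $R_\ell=\max(r_\ell^+,1/r_\ell^-)$. As $\ell\to\infty$, $r_\ell^+$ decreases to some $r^+\in[1,R]$, and $r_\ell^-$ increases to some $r^-\in[R^{-1},1]$. We first show that $r^+=1$.

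By translation invariance, there are positive local operators $A_N$ and $B_N$, supported in $(-\infty,-2N)$ and $(2N,\infty)$ respectively, with $\rho(A_N)=\rho(B_N)=1$ and $\rho(A_NB_N)\to r^+$. Along a diagonal subsequence, the limits
\[
\nu(M)=\lim\rho(A_NM),\qquad\nu'(M)=\lim\rho(MB_N),\qquad\mu(M)=\lim\rho(A_NMB_N)
\]
exist for every local $M$. The functionals $\nu$ and $\nu'$ are states, and $\nu\le R\rho$ by \eqref{fact1}.

For $M\ge0$ and large $N$, we have $\rho(A_NMB_N)\le r_N^+\rho(A_NM)$. Hence $r^+\nu-\mu$ is a positive functional. It vanishes at $\II$, so $\mu=r^+\nu$. In the same way $\mu=r^+\nu'$, and thus $\nu=\nu'$.

Now let $A,B\ge0$ have $\ell$-separated supports, with $A$ on the left and $\rho(A)=\rho(B)=1$. For large $N$,
\[
\rho(A_NA\,BB_N)\le r_\ell^+\,\rho(A_NA)\,\rho(BB_N).
\]
Passing to the limit gives
\begin{equation}\label{nuineq}
r^+\,\nu(AB)\le r_\ell^+\,\nu(A)\,\nu(B).
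\end{equation}
The same inequality holds for every common translate of $A$ and $B$.

We next replace $\nu$ by $\rho$ in \eqref{nuineq}. We may assume that $A$ and $B$ are supported in $[1,p]$. Let $M$ be any of $A-\II$, $B-\II$ and $AB-\rho(AB)\II$, so that $\rho(M)=0$. The state $\rho\otimes\rho$, on the chain with one-site space $\cH\otimes\cH$, satisfies Condition~\ref{c1} with constant $R^2$. Moreover $\nu\otimes\nu\le R^2\rho\otimes\rho$. The Cauchy--Schwarz inequality and Corollary~\ref{lorentz} for $\rho\otimes\rho$ give
\[
\frac1k\sum_{j=0}^{k-1}\nu\big(\gamma^{jp}(M)\big)^2=\frac1k(\nu\otimes\nu)\big(\Sigma_k^p(M\otimes M)\big)\le\frac Rk\,\big\|\Sigma_k^p(M\otimes M)\big\|_{\rho\otimes\rho}\longrightarrow0 .
\]
Adding these relations for the three choices of $M$, we find a sequence of integers $j$ along which all three numbers $\nu(\gamma^{jp}(M))$ tend to zero. Along this sequence of translates, \eqref{nuineq} yields $r^+\rho(AB)\le r_\ell^+$. Taking the supremum over $A$ and $B$ gives $r^+r_\ell^+\le r_\ell^+$. Hence $r^+=1$.

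For $r^-$, choose $A_N$ and $B_N$ with $\rho(A_NB_N)\to r^-$ instead. Then $\mu-r^-\nu$ and $\mu-r^-\nu'$ are positive and vanish at $\II$, so $\mu=r^-\nu=r^-\nu'$. In place of \eqref{nuineq} we get $r^-\nu(AB)\ge r_\ell^-\nu(A)\nu(B)$. The averaging step is unchanged and gives $r^-\rho(AB)\ge r_\ell^-$. Taking the infimum, we get $r^-r_\ell^-\ge r_\ell^->0$. Hence $r^-=1$. \qed

\end{document}
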